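\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{{\rm E}}
\newcommand{\eps}{\epsilon}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}
\noindent
UDK 368:519.21

\bigskip
\noindent
DISTRIBUTION-FREE APPROXIMATION OF THE
\\DIVIDEND--RUIN PARETO SET
\\BY STRATEGIES WITH FEW THRESHOLDS
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The article considers the choice between expected discounted dividends and the probability of ultimate ruin. Time is discrete, and the increments of capital are i.i.d.\ with integrable positive part. For a given initial capital, every strategy is shown to be matched, within a factor $1-\eps$ in dividends and $1+\eps$ in ruin probability, by a lottery between two strategies with polynomially many thresholds in $1/\eps$. The bound does not depend on the distribution, the discount factor, the capital or the ruin probability. For dividends plus a nonnegative multiple of discounted lifetime, the number of payout bands that a stationary strategy needs for relative accuracy $\eps$ is of worst-case order $1/\eps$, up to a factor $\log^4(1/\eps)$. For that criterion a renewal formula gives the optimal value within the sharp factor two, and an explicit barrier earns at least half of it.
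\end{abstract}

\section{Introduction}

An insurer that pays more dividends is ruined more often. The search for a compromise is a multiobjective control problem over an infinite-dimensional set of strategies. Norkin \cite{Norkin} proposes to restrict the controls to a parametric family, such as barrier strategies, and to treat the resulting problem by sample averages and random search. His convergence analysis concerns the last two operations. The error of the restriction is not estimated, and no amount of sampling reduces it.

How many parameters are needed to represent the whole Pareto set? The number of payout bands in an optimal strategy has no a priori bound. A grid in capital and time has a size that depends on the claim distribution and the discount factor. Moreover, the ruin probabilities of interest are small, so the error should be relative.

We prove that, for i.i.d.\ increments with integrable positive part, the required number of parameters is bounded by a function of the accuracy alone. The main result, Theorem \ref{pareto}, gives a polynomial bound for dividends versus ultimate ruin probability. The approximating strategy is a lottery between two threshold strategies, which depend on the model and the initial capital. Corollary \ref{chance} gives a version in which a ruin constraint with some slack is met exactly.

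The proof treats two parts of the Pareto set differently. Where ruin is almost certain, only dividends matter. For them Theorem \ref{half} estimates the optimal value within a factor two, and Theorem \ref{bands} deduces that $O(\eps^{-1}\log^4(1/\eps))$ bands suffice for all initial capitals at once. Example E2 shows that order $1/\eps$ is necessary. On the rest of the Pareto set the obstacle is a large dividend paid after a rare event. A permutation argument shows that such dividends gain almost nothing over a lottery held at time zero.

\section{Literature review}

The dividend problem goes back to de Finetti \cite{deFinetti}. Optimality of band strategies is classical \cite{Miyasawa,Gerber,Schmidli,ABT}. A single barrier is optimal under shape conditions on the claims \cite{Loeffen}, but not in general \cite{AM}; a recent characterization for renewal models is given in \cite{Miao}. Albrecher and Garcia Flores \cite{AG} compute optimal bands under the assumption that there are finitely many. Eisenberg and Kr\"uhner \cite{EK} bound the loss of simple controls in a Brownian model with exponential utility. A reward for lifetime is studied in \cite{TA}.

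Dividends under a ruin constraint are treated by dynamic programming in \cite{Hipp} and by a parametric family of corridor strategies in \cite{AGH}. We know of no published bound, uniform over claim distributions, on the loss caused by a parametric restriction in this problem.

Approximation of a Pareto set in ratio is the notion used in \cite{PY}. Approximation schemes for monotone dynamic programs \cite{Halman} also use few breakpoints, but their number grows with the horizon and the range of the data. Our probabilistic tools are standard: the duality lemma and Wald's identity \cite{Feller}, Erickson's truncation bound for renewal functions \cite{Erickson}, and the inequalities of Doob, Marcinkiewicz--Zygmund \cite{Doob,CT} and Harris.

\section{Multiobjective dividend problem}

Let $Z,Z^0,Z^1,\dots$ be i.i.d.\ with $\E Z^+<\infty$, and let $\gamma\in(0,1)$. These assumptions hold in all lemmas and theorems. The capital evolves by
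\[
y^{t+1}=y^t-u_t+Z^t,\qquad y^0=x\ge0,\qquad 0\le u_t\le y^t,
\]
until the ruin time $\tau=\min\{t:y^t<0\}$. From then on it is frozen and $u_t=0$. A strategy $\pi$ may use the past and independent randomization. Write $a_t=y^t-u_t$ for the retained capital. The criteria are
\[
D_\pi=\E\sum_{t<\tau}\gamma^tu_t,\qquad
\Psi_\pi=\Pr\{\tau<\infty\},\qquad
L_\pi=\E\sum_{t<\tau}\gamma^t .
\]
A lottery selects a strategy at time zero, and so averages the criteria. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\begin{defn}
(Band rules and simple strategies). A $k$-band rule is given by at most $k$ disjoint intervals $[a_i,b_i)$, $0\le a_i<b_i\le\infty$. It pays $y-a_i$ if $y\in[a_i,b_i)$, and nothing elsewhere. A barrier is a single band $[b,\infty)$. A strategy is $N$-simple if it is of one of two kinds:

a) stationary: it applies the same $N$-band rule at all times;

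b) dated: it pays only at times $0,\ell,\dots,n\ell$, where $n\le N$, using a band rule at each date and at most $N$ bands in total.
\end{defn}

\begin{lem}\label{runmax}
(Running maxima). Let $Q$ on $[0,\infty)$ be the sum of a continuous function and a nondecreasing right-continuous one. Put $G(y)=\max_{[0,y]}Q$, and let $r(y)$ be the smallest maximizer. Then $G$ is nondecreasing and right-continuous, and $r(y)$ is the smallest point at which $G$ equals $G(y)$. Call $[a,b)$ a band of $G$ if $a<b$ are the ends of a level set of $G$. Outside the bands, $Q=G$.
\end{lem}

{\it Proof.} The function $Q$ is upper semicontinuous and right-continuous, which gives the first assertions. If $y$ is in no band, then $r(y')\in(y,y']$ for all $y'>y$. Let $y'\downarrow y$ in $Q(r(y'))=G(y')$. \qed

In Sections 3--5 we fix $\kappa\ge0$ and put $J_\pi=D_\pi+\kappa L_\pi$ and $V(x)=\sup_\pi J_\pi(x)$. Set $V=0$ on $(-\infty,0)$ and $G(y)=V(y)-y$ on the whole line. For $a\ge0$ define
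\[
\mu(a)=\kappa+\gamma\E(a+Z)^+-a,\qquad
Q(a)=\kappa+\gamma\E V(a+Z)-a .
\]
Telescoping $\gamma^t(y^t)^+$ gives
\begin{equation}\label{mu}
J_\pi(x)=x+\E\sum_{t<\tau}\gamma^t\mu(a_t).
\end{equation}
The slope of $\mu$ lies in $[-1,\gamma-1]$. If $\mu(0)=0$, the barrier at zero is optimal and $V(x)=x$. We therefore assume $\mu(0)>0$ and denote by $\bar a>0$ the root of $\mu$. The next lemma is standard.

\begin{lem}\label{bellman}
(Bellman equation). For $y\ge0$ we have $G(y)=\max_{[0,y]}Q$ and $\mu(0)\le G(y)\le\mu(0)/(1-\gamma)$. Lemma \ref{runmax} applies, and $G$ has a band $[b^*,\infty)$ with $b^*<\bar a$. For every strategy,
\begin{equation}\label{regret}
V(x)-J_\pi(x)=\E\sum_{t<\tau}\gamma^t\,[G(y^t)-Q(a_t)].
\end{equation}
Also $V(x+s)\le V(x)+V(s)$ for $x,s\ge0$.
\end{lem}

{\it Proof.} The map sending $g$ to
\[
y\mapsto\max_{0\le a\le y}\{\mu(a)+\gamma\E[g(a+Z);\,a+Z\ge0]\}
\]
is a contraction on the nondecreasing right-continuous functions with values in $[\mu(0),\mu(0)/(1-\gamma)]$. Telescoping gives (\ref{regret}) for its fixed point. The summands are nonnegative and vanish for $a_t=r(y^t)$, so the fixed point is $G$. For $a\ge\bar a$ we have $Q(a)\le\gamma\sup_{y\ge0}G(y)$. Hence $Q$ attains its supremum below $\bar a$.

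Fix $s$ and let $e=\sup_{x\ge0}[V(x+s)-V(x)-V(s)]^+$, which is finite. Put $a=r(x+s)$. If $a\le s$, then $V(x+s)=x+V(s)\le V(x)+V(s)$. If $a>s$, then $V(a+Z)\le V(a-s+Z)+V(s)+e$. Retaining $a-s$ out of $x$ therefore gives $V(x+s)\le V(x)+V(s)+\gamma e$. Thus $e\le\gamma e$, and $e=0$. \qed

\section{Estimate of the optimal value within a factor two}

We absorb the discount and the lifetime reward into an auxiliary claim $\xi$. Let $\xi=\min\{-Z,\bar a\}$ with probability $\gamma$, and $\xi=\bar a$ otherwise. The equation $\mu(\bar a)=0$ says that $\E\xi=\kappa$. If $\varphi$ vanishes on $(-\infty,0)$, then
\begin{equation}\label{aux}
\E\varphi(a-\xi)=\gamma\E\varphi(a+Z),\qquad 0\le a<\bar a .
\end{equation}
For $y\ge0$ put $\Delta(y)=G(y)-\E G(y-\xi)$. By (\ref{aux}), $\Delta=G-Q$ on $[0,\bar a)$. For $y\ge\bar a$ we have $y-\xi\ge0$ and $G(y)=\max_{[0,\infty)}G$. Hence $\Delta\ge0$ and $\Delta(r(y))=0$ for all $y\ge0$.

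The walk $W_t=-(\xi_1+\dots+\xi_t)$ has nonpositive mean and can step down, so $\nu=\min\{t:W_t<0\}$ is finite a.s. Let $H=-W_\nu\in(0,\bar a]$ and $m=\E H$. With independent copies $H_i$ of $H$, define
\[
U(x)=\sum_{n\ge0}\Pr\{H_1+\dots+H_n\le x\},\qquad h(x)=mU(x).
\]
Let $U_+(A)=\E\sum_{t<\nu}1\{W_t\in A\}$ and $U_+(s)=U_+([0,s])$. By the duality lemma \cite[XII.2]{Feller}, $U_+$ is the renewal measure of the weak ascending ladder heights. Consequently
\begin{equation}\label{sub}
U_+(A)\le U_+(s)\quad\mbox{for every interval $A$ of length $s$.}
\end{equation}

\begin{lem}\label{point}
(Loss from an omitted dividend). Let $y\ge0$, $a=r(y)$, $v=y-a$, and $\delta_\ell(y)=\min\{v,(\ell-a)^+\}\,1\{\ell>v\}$. Then
\[
\Delta(y)\le\E\,(v-V(y-\xi))^+,\qquad \Delta(y)\le\E\,\delta_\xi(y).
\]
\end{lem}

{\it Proof.} Since $G(y)=G(a)$ and $\Delta(a)=0$, we have $\Delta(y)=\E f(\xi)$, where
\[
f(\ell)=G(a-\ell)-G(y-\ell).
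\]
For $\ell\le a$ we have $f(\ell)\le0$. For $\ell>a$ we have $f(\ell)=v-V(y-\ell)\le\min\{v,\ell-a\}$, because $V(z)\ge z^+$. This proves the first bound and reduces the second to $\E[f(\xi);\xi\le v]\le0$.

For $\ell\le v$ we have $G(y-\ell)\ge G(a)$, so $f(\ell)\le f_0(\ell):=G(a-\ell)-G(a)$. Here $\E f_0(\xi)=-\Delta(a)=0$. Moreover $f_0\le0$ on $[0,a]$, and $f_0(\ell)=\ell-V(a)$ for $\ell>a$. If $v\le V(a)$, it follows that $f\le0$ on $(-\infty,v]$. If $v>V(a)$, then
\[
\E[f(\xi);\xi\le v]\le\E[f_0(\xi);\xi\le v]=-\E[f_0(\xi);\xi>v]\le0 .
\]
\qed

\begin{lem}\label{ladder}
(Increment over one ladder step). Put $\Phi(x)=V(x)-\E V(x-H)$ and $I(\ell)=\int_0^{\ell^+}U_+(s)\,ds$. Then $\E(H-s)^+=\E I(\xi-s)$ for $s\ge0$, and for $x\ge0$
\[
m\le\Phi(x)\le m+\E[I(\xi);\,\xi>x/2]\le2m .
\]
\end{lem}

{\it Proof.} Decomposing by the position before time $\nu$ gives
\[
\E(H-s)^+=\int\E(\xi-s-z)^+\,U_+(dz)=\E I(\xi-s).
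\]
In particular $\E I(\xi)=m$. The function $G$ is bounded on $[-\bar a,\infty)$, so telescoping $G(x+W_t)$ up to $\nu$ gives
\[
\Phi(x)=m+\int\Delta(x+z)\,U_+(dz).
\]
Note that $\delta_\ell(y)=0$ for $y\ge2\ell$. By Lemma \ref{point} it remains to prove $\int\delta_\ell(x+z)\,U_+(dz)\le I(\ell)$ for $\ell>0$.

Let $\alpha=r(\ell)$, and suppose $\delta_\ell(y)>s\ge0$. If $y<\alpha$, then $y\in(s,\alpha)$. If $y\ge\alpha$, then $\alpha\le r(y)<\ell$, which forces $r(y)=\alpha$. In that case $s<\ell-\alpha$ and $y\in(\alpha+s,\alpha+\ell)$. Integrating over $s$ and using (\ref{sub}), we obtain
\[
\int\delta_\ell(x+z)\,U_+(dz)\le\int_0^\alpha U_+(\alpha-s)\,ds+\int_0^{\ell-\alpha}U_+(\ell-s)\,ds=I(\ell).
\]
\qed

\begin{thm}\label{half}
(One barrier earns half). Let $\kappa\ge0$ and $\kappa+\E Z^+>0$. The function $h(x)-x$ has a smallest maximizer $b$ on $[0,\infty)$. The stationary barrier strategy at $b$ satisfies
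\[
h(x)\le J_b(x)\le V(x)\le2h(x)\qquad\mbox{for all }x\ge0 .
\]
\end{thm}

{\it Proof.} Iterating the definition of $\Phi$ gives
\begin{equation}\label{renew}
V(x)=\int_{[0,x]}\Phi(x-z)\,U(dz),
\end{equation}
so $V\le2h$ by Lemma \ref{ladder}.

By Wald's identity, $g(x)=h(x)-x$ is the mean deficit of $x+W_t$ when it first becomes negative. Thus $g(x)=\E g(x-\xi)$ for $x\ge0$, and for $x\ge\bar a$ the value $g(x)$ is an average of values of $g$ on $[0,\bar a)$. Since $g$ is upper semicontinuous, $b$ exists and $b<\bar a$. For $y\ge0$ and $a=\min\{y,b\}$, formula (\ref{aux}) yields
\[
h(y)\le y-a+h(a)=y-a+\kappa+\gamma\E h(a+Z).
\]
As $h$ grows linearly, iteration gives $h\le J_b$. \qed

{\bf E1.} The factor two is sharp, both for $h$ and for this barrier. Let $Z\equiv-1$ and $\kappa\gamma>1$. Then $H=\xi\in\{1,\bar a\}$, $h=\kappa$ on $[0,1)$, and $h(1)-1=\kappa+\kappa\gamma-1>\kappa$. So $b\ge1$. For $x<1$ we get $J_b(x)=h(x)=\kappa$ and $V(x)=x+\kappa$. Now let $x$, $\gamma$ and $\kappa$ tend to $1$.

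\section{Number of bands in a stationary strategy}

Put $p(v)=\E\min\{H,v\}/m$ for $v>0$. This function increases from $0$ to $1$. Apply Wald's identity to the truncated steps $\min\{H_i,v\}$, stopped when $\sum H_i$ first exceeds the given level. As in \cite{Erickson}, this gives
\begin{equation}\label{wald}
h(v)\ge v/p(v),\qquad h(s)\le(s+v)/p(v)\quad(s\ge0).
\end{equation}

\begin{lem}\label{scales}
(Long bands occur at few scales). Let $d\ge1$ be an integer. Call an integer $i$ $d$-active if $p(2^i)\le1-2^{-d}$ and $G$ is constant on some interval $[a,a+2^i]$ with $a\ge0$ and $V(a)\le2^{i+d}$. At most $Cd^2$ integers are $d$-active.
\end{lem}

{\it Proof.} Let $i$ be $d$-active, and write $v=2^i$ and $p_j=p(2^j)$. From $v/p_i\le h(v)\le V(a+v)\le(2^d+1)v$ we get $p_i\ge2^{-d-1}$. Since $V$ has slope one on $[a,a+v]$,
\[
m\le\Phi(a+v)=mp_i+\E[V(a)-V(a+v-H);\,H>v].
\]
By subadditivity and monotonicity, the last integrand is at most $\min\{V(a),V(H-v)\}$. By Theorem \ref{half} and (\ref{wald}), this is at most $(2/p_i)\min\{H,2^dv\}$. Further,
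\[
\E[\min\{H,2^dv\};H>v]=v\Pr\{H>v\}+m(p_{i+d}-p_i)\le2m(p_{i+d}-p_{i-1}).
\]
Hence $p_{i+d}-p_{i-1}\ge p_i(1-p_i)/4$.

The function $f(q)=\max\{q(1-q),2^{-d-2}\}$ is $1$-Lipschitz, and $f(p_i)=p_i(1-p_i)$. The interval $[p_{i-1},p_{i+d}]$ contains an interval of length $f(p_i)/4$ that includes $p_i$. So the integral of $1/f$ over $[p_{i-1},p_{i+d}]$ is at least $1/5$. Almost every point lies in at most $d+1$ of these intervals, and $\int_0^1dq/f(q)\le Cd$. \qed

\begin{lem}\label{large}
(Large capitals). If $0<\eta\le1/10$ and $p(s)\ge1-\eta$, then $G(y)\le12\eta V(y)$ for all $y\ge s/\eta$.
\end{lem}

{\it Proof.} By (\ref{sub}), $I(\ell)\le4I(\ell/2)\le4I(\ell-s)$ for $\ell\ge2s$. So for $x\ge4s$ Lemma \ref{ladder} gives $\Phi(x)\le m+4\E(H-s)^+\le(1+4\eta)m$. Use (\ref{renew}), the analogue of (\ref{sub}) for $U$, and (\ref{wald}):
\[
V(y)\le(1+4\eta)h(y)+h(4s)\le\frac{(1+4\eta)(y+s)+5s}{1-\eta}\le\frac{1+11\eta}{1-\eta}\,y .
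\]
Thus $y\ge(1-12\eta)V(y)$. \qed

\begin{thm}\label{bands}
(Stationary approximation). For $\kappa\ge0$ and $0<\eps\le1/2$ there is a stationary strategy $\sigma$ with at most $C\eps^{-1}\log^4(1/\eps)$ bands such that $J_\sigma(x)\ge(1-\eps)V(x)$ for all $x\ge0$.
\end{thm}

{\it Proof.} Put $\eta=\eps/24$. Let $i_0$ be the largest integer with $p(2^{i_0})\le1-\eta$, and let $Y=2^{i_0+1}/\eta$. Take an integer $d_0\ge3$ with $2^{-d_0}\le\eta$. A bounded band $[a,b)$ of $G$ has type $(i,d)$ if
\[
2^i<b-a\le2^{i+1},\qquad 2^{i+d-1}<V(a)\le2^{i+d}.
\]
The strategy $\sigma$ keeps $[b^*,\infty)$ and those bands with $a<Y$ for which $i>i_0$ or $d\le d_0$.

At most $1/\eta+1$ kept bands have $i>i_0$. For the other bounded ones, $i$ is $d_0$-active and $a\le2^{i+d_0}$, so each $i$ accounts for at most $2^{d_0}+1$ of them. By Lemma \ref{scales}, $\sigma$ has at most $Cd_0^22^{d_0}$ bands.

We estimate (\ref{regret}). Under $\sigma$ we have $a_t\le b^*<\bar a$, so $J_\sigma(y)\ge y$ by (\ref{mu}). The process $\gamma^tV(y^t)$ is a nonnegative supermartingale. By Lemma \ref{large}, the part of (\ref{regret}) from the first visit to $[Y,\infty)$ onward is therefore at most $12\eta V(x)$.

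Before that visit a summand is nonzero only if $y^t=a_t$ lies in a discarded band. It then equals $\gamma^t\Delta(a_t)$, and the band has a type $(i,d)$ with $i\le i_0$ and $d>d_0$. In particular $i$ is $d$-active. Fix such a type and put $w=2^{i+d-1}$ and $\varphi=\min\{V,w\}$. By Jensen's inequality, $\varphi(a)\ge\E\varphi(a-\xi)$ for $a\ge0$. Since $\varphi$ is nondecreasing, (\ref{aux}) and telescoping give
\[
\E\sum_{t<\tau}\gamma^t[\varphi(a_t)-\E_\xi\varphi(a_t-\xi)]\le\varphi(x)\le V(x).
\]
For $y$ in a band of this type we have $\varphi(y)=w\ge2^{i+2}$. So Lemma \ref{point} gives
\[
\Delta(y)\le2^{i+1}\Pr\{V(y-\xi)<2^{i+1}\}\le2^{3-d}[\varphi(y)-\E\varphi(y-\xi)].
\]
Each type thus costs at most $2^{3-d}V(x)$. By Lemma \ref{scales}, all types together cost at most $Cd_0^22^{-d_0}V(x)$. This is at most $\eps V(x)/2$ for a choice of $d_0$ with $2^{d_0}\le C\eps^{-1}\log^2(1/\eps)$. \qed

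{\bf E2.} Order $1/\eps$ is necessary, even for $\kappa=0$ and the known capital $x=0$. Let $n=2k$ and $\gamma=1/20$. Give mass $1/(3n)$ to each of the points $-1,\dots,-n$ and $1/2,\dots,n-1/2$. Put the remaining mass at a positive point chosen so that $\mu(0)=120n$. We use
\[
Q(a)=\mu(a)+\gamma\E[G(a+Z);\,a+Z\ge0].
\]
When $a$ passes one of $1,\dots,n$, a new atom enters the expectation and contributes between $2$ and $2/(1-\gamma)$ to $Q$. Hence $e=\sup_{y\ge0}[G(y+1)-G(y)]$ satisfies $e\le\gamma e+2/(1-\gamma)$, so $e<2.3$. For $j=0,\dots,n-1$ it follows that
\[
Q(a)\le Q(j)-1\quad(a<j),\qquad
Q(a)\le Q(j)-\tfrac{1-\gamma}4+\gamma e\quad(j+\tfrac14\le a\le j+\tfrac12).
\]
So at the capital $j+1/2$ a band rule loses at least $1/10$, unless one of its bands starts in $[j,j+1/4)$. By (\ref{regret}), any strategy using a $k$-band rule at time $1$ loses at least $1/1200$. Since $V(0)\le254k$, its relative loss exceeds $10^{-6}/k$.

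\section{Approximation of the dividend--ruin Pareto set}

Let $S_t=Z^0+\dots+Z^{t-1}$, and let $\psi(y)=\Pr\{y+S_t<0\mbox{ for some }t\ge0\}$ be the ruin probability without dividends. It is nonincreasing and right-continuous. For every strategy and every $t$,
\begin{equation}\label{psi}
\psi(x)\le\E\psi(y^t)\le\E\psi(a_t)\le\Psi .
\end{equation}

Suppose $\E Z\ge0$. The function $\omega(k)=\E\max_{t\le k}|S_t|$ is nondecreasing and subadditive, and
\begin{equation}\label{omega}
\omega(k)\le C\,\E S_k^+,\qquad \omega(k\ell)\ge c\sqrt k\,\omega(\ell).
\end{equation}
Indeed, for independent centered summands Doob's inequality bounds the mean maximum by $8$ times the mean modulus of the last sum. So $\omega(k)$, $\E S_k^+$ and $k\E Z+\E|S_k-k\E Z|$ are comparable. The second bound then follows from the Marcinkiewicz--Zygmund inequality $\E|\sum_1^kX_i|\ge c\,\E(\sum_1^kX_i^2)^{1/2}\ge c\sqrt k\,\E|X_1|$ for centered i.i.d.\ $X_i$.

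Put $T=\lfloor1/(1-\gamma)\rfloor$ and $\omega=\omega(T)$. Then $\gamma^{T-1}\ge1/3$ and $\gamma^T\le1/2$.

\begin{lem}\label{dated}
(Dated approximation). Let $\E Z\ge0$, $\omega>0$ and $0<\eps\le1/4$. For every $x\ge0$, $\lambda>0$ and strategy $\pi$ there is a dated $N$-simple strategy $\sigma$, with $N\le C\eps^{-C}$, such that
\begin{equation}\label{goal}
(1+\eps)D_\sigma-(1-2\eps)\lambda\Psi_\sigma\ge D_\pi-\lambda\Psi_\pi-C\eps\,(D_\pi+\lambda\Psi_\pi+\gamma\omega).
\end{equation}
\end{lem}

{\it Proof.} The right side is affine in the criteria, so by conditioning we may assume that $u_0$ is constant. The strategy $\sigma$ can make the same initial payment, so we may assume $u_0=0$. Divide (\ref{goal}) by $\gamma$, and rename $D/\gamma$ and $\lambda/\gamma$ as $D$ and $\lambda$. A dividend at time $t$ now has weight $\gamma^{t-1}$, and the permitted error is $C\eps K$, where
\[
K=D_\pi+\lambda\Psi_\pi+\omega\ge\lambda\psi(x).
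\]

{\it Step 1. A bound on dividends.} We may assume
\begin{equation}\label{lump}
(1+\eps)(x-a)\le K+\lambda\psi(a)\qquad\mbox{for all }a\ge0 .
\end{equation}
Otherwise the single payment $x-a$ at time zero proves (\ref{goal}).

Take any strategy started from $y\ge0$, with ruin probability $\Psi'$ and with dividends $D'$ discounted to its start. Let $\theta$ be an independent time with $\Pr\{\theta\ge t\}=\gamma^t$. Then $D'=\E\sum_{t\le\theta}u_t$, and this sum is at most $y+\max_{t\le\theta}S_t-a_\theta^+$. The maximum has mean at most $\omega\,\E\lceil\theta/T\rceil\le2\omega$. By (\ref{lump}) and (\ref{psi}),
\begin{equation}\label{upper}
D'\le y-x+3K+\lambda\Psi'/(1+\eps).
\end{equation}

{\it Step 2. Finitely many dates.} Put $\ell=\max\{1,\lfloor\eps^4T\rfloor\}$, $q=\lceil1/\eps\rceil$ and $n=\lceil qT/\ell\rceil\le C\eps^{-5}$. Apply (\ref{upper}) at time $n\ell+1$. It shows that the dividends of $\pi$ after time $n\ell$ are worth at most $2^{-q}(q+6)K\le C\eps K$.

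Let $\pi'$ simulate $\pi$ and withhold its dividends during each period $((j-1)\ell,j\ell]$, $j\le n$. At the end of the period it pays the amount withheld in that period, or its whole capital if this is less. It pays nothing after $n\ell$. While $\pi$ survives, $\pi'$ survives and pays in full. Hence $\Psi_{\pi'}\le\Psi_\pi$.

If $\ell=1$, nothing is deferred. If $\ell>1$, the delay costs at most a fraction $1-\gamma^\ell\le\eps$ of the dividends. Call a time $s$ safe if $\max_{i\le\ell}|S_{s+i}-S_s|\le\eps\omega$. By (\ref{omega}), $\omega(\ell)\le C\eps^2\omega$. So a time is unsafe with probability at most $C\eps$, independently of the past, and the dividends paid at unsafe times are worth at most $C\eps D_\pi$.

Consider the period in which $\pi$ is ruined, and let $A$ be the amount withheld through its last safe payment. At that moment $\pi'$ holds at least $A$. If $A>\eps\omega$, it survives the period and pays at least $A-\eps\omega$. Altogether,
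\begin{equation}\label{defer}
D_{\pi'}-\lambda\Psi_{\pi'}\ge D_\pi-\lambda\Psi_\pi-C\eps K .
\end{equation}

{\it Step 3. The optimal rules at these dates.} Let $P$ be the transition operator for $\ell$ steps without dividends, frozen at ruin. Then $P\psi=\psi$. With $w_j=\gamma^{j\ell-1}$, define $V_{n+1}=-\lambda\psi$ and
\[
V_j(y)=\max_{0\le a\le y}\{w_j(y-a)+PV_{j+1}(a)\},\qquad y\ge0,\quad j=n,\dots,1,
\]
and put $V_j=-\lambda$ on $(-\infty,0)$. By induction $PV_{j+1}$ is nondecreasing and right-continuous. So Lemma \ref{runmax} applies to $G_j(y)=V_j(y)-w_jy$. Let $r_j(y)$ be the smallest maximizer. By dynamic programming, $PV_1(x)$ is at least the left side of (\ref{defer}). For $y\ge0$,
\begin{equation}\label{two}
w_j(y-x)^+-\lambda\psi(\min\{x,y\})\le V_j(y)\le w_j(y-x)+3K-\tfrac\eps2\lambda\psi(y).
\end{equation}
The lower bound comes from one payment down to $x$, and the upper bound from (\ref{upper}). Since $V_j(y)=w_j(y-r_j(y))+V_j(r_j(y))$, we deduce
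\begin{equation}\label{conseq}
\tfrac\eps2\lambda\psi(r_j(y))\le4K+\lambda\psi(y),\qquad G_j(y)-G_j(x)\le4K .
\end{equation}

{\it Step 4. Dividends after a rare event.} The function $\Gamma_j=V_j+\lambda\psi\ge0$ is the gain over never paying again. Split the increments into blocks of length $\ell$, and put
\[
R=\lceil n^2/\eps\rceil,\qquad M=R\lceil4/\eps\rceil,\qquad\delta=M^{-3},\qquad s=4M^2\omega .
\]
Let $a\ge0$. Let $F$ be an event determined by the first block, with $\Pr F\le\delta$ and $a+S_\ell\in[0,x]$ on $F$. We claim that
\begin{equation}\label{rare}
\E[\Gamma_j(a+S_\ell);F]\le\frac\eps n\,(CK+\lambda\psi(a)),\qquad 1\le j\le n .
\end{equation}

Regard $F$ as a set of blocks. Call a block exceptional if it belongs to $F$ or one of its partial sums exceeds $4M\omega$ in modulus. A block is exceptional with probability at most $1/(2M)$. Let $\psi_1(z)$ be the probability that $z+S_t$ ever becomes negative and that one of the first $R$ blocks is exceptional.

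For $0\le k<\lceil4/\eps\rceil$ consider the following event: the first exceptional block has its index in $(kR,(k+1)R]$, and $S_t-S_{kR\ell}<-z$ for some $t\ge kR\ell$. These events are disjoint, and each has probability at least $\psi_1(z)/2$. On each of them $S_{kR\ell}\le s$, so ruin occurs from $z-s$. Therefore
\begin{equation}\label{amplify}
\tfrac\eps2\,\psi(z-s)\ge\psi_1(z).
\end{equation}

Now run the optimal rules from date $j$ and a capital $y\in[0,x]$. Let $\zeta$ be the first date at which the total amount paid exceeds $s$. If there is none, the dividends are at most $s$, and ruin occurs whenever it would occur without dividends. Otherwise let $A>s$ be this total, and let $z\ge A$ be the capital that would be held at $\zeta$ without dividends. By (\ref{two}) and (\ref{amplify}), the conditional payoff is at most
\[
s+w_\zeta A+V_\zeta(z-A)\le s+(z-y)^++3K-\lambda\psi_1(z).
\]
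Adding $\lambda\psi(y)$ to the expected payoff, we get
\[
\Gamma_j(y)\le s+n\omega+3K+\lambda\,\E[\psi(z)-\psi_1(z);\,\zeta\le n].
\]
The last expectation is the probability that $\zeta\le n$, the next $R$ blocks are not exceptional, and the walk without dividends is ruined. Since $z>s$, this ruin comes after those $R$ blocks. At most $n-1$ blocks precede $\zeta$.

Put $y=a+S_\ell$ and integrate over $F$. The first three terms contribute at most $\delta(s+n\omega+3K)\le C\eps K/n$. The last contributes at most $\lambda\Pr\{F'\mbox{ holds and the first block is exceptional}\}$. Here $F'$ is the event that at most $n$ of the first $R+1$ blocks are exceptional and $a+S_t<0$ for some $t\ge(R+1)\ell$. The event $F'$ is invariant under permutations of these $R+1$ blocks. So the probability is at most $n\Pr F'/(R+1)\le\eps\psi(a)/n$, which proves (\ref{rare}).

{\it Step 5. Selection of bands.} Let $B_j=K(10/(\eps\delta))^j$. Call $y\ge0$ good at date $j$ if $\lambda\psi(r_j(y))\le B_j$, and bad otherwise. By (\ref{conseq}), a bad point has $\lambda\psi(y)>B_{j-1}/\delta$, and in particular $y<x$. If $\lambda\psi(a)\le B_{j-1}$, then by Markov's inequality a block leads from $a$ to a bad point, without ruin, with probability at most $\delta$.

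Let $\widetilde V_j=V_j$ at good points and $\widetilde V_j=-\lambda\psi$ elsewhere, and let $\widetilde V_{n+1}=V_{n+1}$. By (\ref{rare}),
\begin{equation}\label{cut}
P\widetilde V_j(a)\ge PV_j(a)-\frac\eps n(CK+\lambda\psi(a))\quad\mbox{if }a\ge0,\ \lambda\psi(a)\le B_{j-1}.
\end{equation}

Put $\eta=\eps/n^2$. At date $j$ the strategy $\sigma$ uses the top band $[r_j(x+4K/\eta),\infty)$, which consists of good points. Below it, $\sigma$ keeps each band of $G_j$ that consists of good points and is longer than $\eta(K+d)$, where $d$ is the distance from the band to $x$.

By (\ref{lump}), the kept bounded bands lie in $[x-2B_n,\,x+4K/\eta]$. The function $\log(K+|y-x|)$ has variation at most $Cn\log(1/\eps)$ on this interval, and at least $\log(1+\eta/2)$ on each of these bands. So $\sigma$ has at most $Cn^2\eta^{-1}\log(1/\eps)\le C\eps^{-C}$ bands in total.

Let $a$ be the capital that $\sigma$ retains out of a good $y$. Then $\lambda\psi(a)\le B_j$ and
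\[
w_j(y-a)+PV_{j+1}(a)\ge V_j(y)-\eta(K+|y-x|).
\]
Indeed, in a discarded band the loss is at most the length of the band, because $PV_{j+1}$ is nondecreasing. Above $x+4K/\eta$ it is at most $4K$, by (\ref{conseq}). Elsewhere it is zero. At a bad $y$ nothing is paid, and $P\widetilde V_{j+1}(y)\ge-\lambda\psi(y)=\widetilde V_j(y)$.

Sum these inequalities along the path of $\sigma$. Use (\ref{cut}) after each good point, and also at time zero with $a=x$. By (\ref{psi}) and (\ref{lump}), at each date $\E\psi(a)\le\Psi_\sigma$ and $\E[|y-x|;y\ge0]\le n\omega+K+\lambda\Psi_\sigma$. The result is
\[
D_\sigma-\lambda\Psi_\sigma\ge PV_1(x)-C\eps K-2\eps\lambda\Psi_\sigma .
\]
Together with (\ref{defer}) this gives (\ref{goal}). \qed

\begin{thm}\label{pareto}
(Approximation of the Pareto set). For $0<\eps\le1/2$ there is $N(\eps)\le C\eps^{-C}$ with the following property. Let the increments be i.i.d.\ with $\E Z^+<\infty$, and let $\gamma\in(0,1)$ and $x\ge0$. For every strategy $\pi$ there is a lottery $\sigma$ between two $N(\eps)$-simple strategies such that
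\[
D_\sigma\ge(1-\eps)D_\pi,\qquad\Psi_\sigma\le(1+\eps)\Psi_\pi .
\]
\end{thm}

{\it Proof.} If $(1+\eps)\Psi_\pi\ge1$ or $Z\ge0$ a.s., every strategy satisfies the second inequality, and Theorem \ref{bands} with $\kappa=0$ gives the first. In the remaining case $0<\psi(x)\le\Psi_\pi\le1-\eps/2$. Then $\omega>0$, and $\E Z\ge0$ by the law of large numbers.

Apply Lemma \ref{dated} with accuracy $\eps_1=c_1\eps^2$, where $c_1$ is a small absolute constant. It holds for every $\lambda>0$, and the pairs $(D,\Psi)$ form a bounded set. By separation in the plane there is a finite lottery of simple strategies with
\[
D\ge(1-C\eps_1)D_\pi-C\eps_1\gamma\omega,\qquad\Psi\le(1+C\eps_1)\Psi_\pi .
\]
Here we enlarged $C$ to pass from the closed convex hull to the convex hull, which is possible because $\omega$ and $\Psi_\pi$ are positive.

To remove the additive error, let $\sigma_0$ pay $(y^T-x)^+$ at time $T$ and nothing else. Then $\Psi_{\sigma_0}\le2\psi(x)\le2\Psi_\pi$. Both $S_T^+$ and the indicator of survival up to $T$ are nondecreasing in the increments. By Harris' inequality they are nonnegatively correlated, so (\ref{omega}) gives
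\[
D_{\sigma_0}\ge\gamma^T(1-\psi(x))\,\E S_T^+\ge c\,\eps\gamma\omega .
\]
Use $\sigma_0$ with probability $\eps/2$, and the previous lottery otherwise. For small $c_1$ both required inequalities hold. Finally, every point of a convex polygon in the $(D,\Psi)$-plane is weakly dominated by a point on an edge. So two strategies suffice. \qed

\begin{cor}\label{chance}
(Exact ruin constraint). Let $0<\eps\le1/2$, $0<\beta\le1$ and $\alpha\ge(1+\beta)\psi(x)$. For every $\pi$ with $\Psi_\pi\le\alpha$ there is a lottery $\sigma$ between two $N(\eps\beta/3)$-simple strategies with $\Psi_\sigma\le\alpha$ and $D_\sigma\ge(1-\eps)D_\pi$.
\end{cor}

{\it Proof.} With probability $2\eps/3$ pay nothing. Otherwise use the lottery of Theorem \ref{pareto} with accuracy $\eps\beta/3$. Since $\psi(x)\le(1-\beta/2)\alpha$, both inequalities hold. Reduce to two strategies as before. \qed

{\bf E3.} Theorem \ref{pareto} fails if the increments are independent but not identically distributed. Let $x=0$ and $s_j=10^j$. For $j=1,\dots,n$ let $Z^0=2s_j$ with probability proportional to $1/s_j$. Let $-Z^1$ take the values $s_1,\dots,s_n$ with small probabilities and exceed $2s_n$ otherwise. Let $Z^2$ be a large constant, and let later increments vanish. These data can be chosen so that, up to an arbitrarily small error, retaining $a\le2s_n$ at time $1$ is worth $2s_j$ for $a\in[s_j,s_{j+1})$ and zero for $a<s_1$. The capital $2s_j$ is then worth $3s_j$. A band rule obtains at most $2.1s_j$ from it, unless a band starts in $[s_j,2s_j)$. All $j$ contribute equally, so for fixed $N$ and large $n$ no $N$-simple strategy earns $3/4$ of the optimal dividends.

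\section{Conclusions}

In the discrete-time insurance model with i.i.d.\ increments and $\E Z^+<\infty$, the passage to a finite-dimensional problem proposed in \cite{Norkin} can be made at any prescribed relative accuracy. The dimension depends on that accuracy only, provided that lotteries and dated band rules are admitted. The results show that good thresholds exist. They do not estimate the work needed to find them.

Two quantitative questions remain. The exponent obtained in Theorem \ref{pareto} is large and has not been optimized, while Example E2 gives only $N(\eps)\ge c/\eps$. The fraction one half is sharp for the barrier of Theorem \ref{half}, but another choice of barrier may guarantee more.

\end{document}
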